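# MINIMAX RATES FOR SEQUENTIAL WINDOW SAMPLING OF HEAVY-TAILED RENEWAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Independent discrete-time renewal processes with a common lifetime law are watched for a total of $T$ days. Each contributes at most one window, which begins in equilibrium or at a failure and is read forward. The decisions to open and close windows may depend on the data. For lifetime tails bounded by $As^{-\alpha}$, with $1<\alpha<2$ and $A>1$, we prove a lower bound on the worst-case Wasserstein risk of every such design and every estimator. We also construct one procedure that attains the bound, up to a constant, without knowing $\alpha$ or $A$. The rate has three regimes, and it is $T^{-1/2}$ exactly when $\alpha>5/3$. Windows of predetermined length lose a power of $T$ throughout the range.

*Key words and phrases.* Renewal process, sequential design, minimax lower bound, residual lifetime, heavy tails, Wasserstein distance.

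## 1. Introduction

Vardi (1982) gave an algorithm, called RT, for maximum likelihood estimation of a lifetime distribution from windows on stationary renewal processes. His Section 4.1 observes that it also accepts windows that begin at a failure, windows that end at one, and pooled data. His Section 4.2 points out that short stationary windows already determine the mean lifetime. It then asks how one should sample when both the mean and the distribution function are wanted, leaving the loss function unspecified.

We determine how much can be gained from this freedom of design. Vardi's question concerned the location of windows of a common length. We allow the two locations he compared, at a failure and in equilibrium, and let the lengths be chosen sequentially under a bound $T$ on their sum. The loss is the Wasserstein distance, which dominates both the error in the mean and the largest error in the distribution function.

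For tail exponent $\alpha\in(1,2)$, the best rate with windows of predetermined length is $T^{-(\alpha-1)/\alpha}$. Over all the designs just described, the best rate is $T^{-\beta}$ with

$$\beta=\min\Big\{\alpha-1,\ \frac{3(\alpha-1)}{3\alpha-1},\ \frac12\Big\},$$

apart from logarithmic factors at $\alpha=4/3$ and $\alpha=5/3$, which we also determine. In particular, a lifetime distribution with infinite variance can be estimated at the parametric rate when $\alpha>5/3$, and no such design lowers this threshold.

The closest earlier work takes the sampling scheme as given. Soon and Woodroofe (1996) proved consistency of the maximum likelihood estimator for windows of a common length, and Gill and Keiding (2010) survey the subject. Vardi (1989) and Vardi and Zhang (1992) studied multiplicative censoring, in which direct observations are pooled with observations of residual-lifetime type. On the design side, Link (1993) showed that delayed entry can improve precision in the right tail, and McVittie et al. (2020) studied the gain from pooling incident and prevalent cohorts in parametric models. For iid complete observations, the Wasserstein exponent $(\alpha-1)/\alpha$ is known; see del Barrio, Giné and Matrán (1999), Fournier and Guillin (2015) and Singh and Póczos (2018). We know of no earlier lower bound of the present kind over sequential window designs.

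Several of our tools are standard: the hypercube method of Assouad (1983), the decomposition of Kullback–Leibler information used for bandit problems (Auer et al., 2002), and histograms for decreasing densities (Birgé, 1987).

Section 2 states the results and describes the procedure. Section 3 proves the lower bound, and Section 4 proves that it is attained. Section 5 compares designs and shows that the lower bound needs the assumption of forward reading. Two restricted classes of designs are treated in the Appendix.

## 2. The problem and the procedure

### 2.1 The designs and the loss

Let $f$ be a probability function on $\{1,2,\dots\}$ with finite mean. Put

$$S_f(s)=\sum_{i\ge s}f(i),\qquad W_f(s)=\sum_{i\ge s}S_f(i),\qquad \mu_f=W_f(1).$$

We drop the subscript when $f$ is the true law. In a *stationary* process the first failure occurs on day $Y$, where $P(Y=s)=S(s)/\mu$. In an *ordinary* process a failure is known to occur on day 0. In both, the subsequent lifetimes are iid with law $f$. Unlimited supplies of independent processes of both kinds are available.

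A *design with budget $T$* takes at most $T$ steps. At each step it selects a process and learns whether a failure occurred on the earliest of that process's days $1,2,\dots$ not yet seen. The selection, and the decision to stop, may depend on all previous outcomes and on an independent random seed. Thus each process yields at most one window, and several windows may be open at once.

The loss and the parameter space are

$$d(f,f')=\sum_{s\ge1}|S_f(s)-S_{f'}(s)|,\qquad \mathcal F=\mathcal F(\alpha,A)=\{f:\ S_f(s)\le As^{-\alpha}\text{ for all }s\}.$$

Throughout, $1<\alpha<2$ and $A>1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $\alpha$ and $A$, and $T$ is assumed to exceed such a constant. For $f\in\mathcal F$,

$$1\le\mu\lesssim1,\qquad P(Y\ge s)\le W(s)\lesssim s^{1-\alpha}.\tag{2.1}$$

### 2.2 The lower bound

Define

$$r_\alpha(T)=\begin{cases}
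T^{-(\alpha-1)}, & 1<\alpha<4/3,\\
T^{-1/3}(\log T)^{4/3}, & \alpha=4/3,\\
T^{-3(\alpha-1)/(3\alpha-1)}, & 4/3<\alpha<5/3,\\
T^{-1/2}(\log T)^{5/4}, & \alpha=5/3,\\
T^{-1/2}, & 5/3<\alpha<2.
\end{cases}$$

**THEOREM 1.** *For every design with budget $T$ and every estimator $\hat f$, even ones that depend on $\alpha$ and $A$,*

$$\sup_{f\in\mathcal F}E_f\,d(\hat f,f)\gtrsim r_\alpha(T).$$

**REMARK.** The following informal count explains the three regimes. The values of $S$ between $t$ and $2t$ sum to about $t^{1-\alpha}$. A design can see about $m=Tt^{-\alpha}$ complete lifetimes of this size. It can see about $k=T/t$ residual lifetimes of this size, since each costs $t$ days. The residual lifetimes measure local averages of $S$, and the complete ones measure its local increments. Together they give relative accuracy $\min\{k^{-1/3},(mk)^{-1/4}\}$. The resulting error is largest at $t\approx T$ when $\alpha<4/3$, at $t\approx1$ when $\alpha>5/3$, and at the solution of $m^3=k$ in between.

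### 2.3 A procedure that attains the bound

The procedure uses only stationary processes, with a new process for each window. Let $n=\lfloor T/60\rfloor$ and $J=\lfloor\log_2n\rfloor$. Its *scales* are $t=2^j$, $j=0,\dots,J$. For any power of two $t$, write $I_t=\{t,\dots,2t-1\}$.

*Step A.* Observe $n$ windows of one day each. If $\xi$ of them contain a failure, set $\hat\mu=(n+1)/(\xi+1)$.

*Step B.* Observe two windows of $n$ days each, called the *pilot* and the *main* window. Let $\hat m_t$ be the number of complete lifetimes of length at least $t$ in the pilot. Let $\tilde S(s)$ be the fraction of complete lifetimes in the main window that have length at least $s$, with $\tilde S=0$ if there are none. Put

$$H_t(x)=\min\{x(t/n)^{4/3},\ x^{3/4}(t/n)^{5/4}\},\qquad Z=\sum_tH_t(\hat m_t),$$

and, with $0/0=0$,

$$\theta_t=\frac1{(1+j)^2}+\frac1{(1+J-j)^2}+\frac1{J+1}+\frac{H_t(\hat m_t)}Z,\qquad k_t=\frac{\theta_tn}{t}.\tag{2.2}$$

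*Step C.* Give scale $t$ an allowance of $\tau_t=9\theta_tn$ days. Open windows one after another, closing each at its first failure or after $2t$ days, whichever comes first. Stop when one more day would exceed the allowance. Let $N_t$ be the largest power of two not exceeding the number of completed windows. Let $\hat P_t(C)$ be the fraction of the first $N_t$ windows whose first failure falls in the set $C\subset I_t$.

*Step D.* Let $D_t$ be the largest power of two not exceeding

$$\max\big[1,\ \min\{t,\ k_t^{1/3},\ (tN_t/n)^{1/2}\}\big].\tag{2.3}$$

Divide $I_t$ into $D_t$ cells, each of $h=t/D_t$ consecutive integers. For $s$ in a cell $C$, set

$$S^*(s)=\frac{\hat\mu\hat P_t(C)}h+\Big\{\tilde S(s)-\frac1h\sum_{i\in C}\tilde S(i)\Big\}.\tag{2.4}$$

Set $S^*(s)=0$ for $s\ge2^{J+1}$.

*Step E.* Let $\hat f$ minimize $\sum_s|S_{f'}(s)-S^*(s)|$ among probability functions $f'$ on $\{1,\dots,2n\}$ with $\mu_{f'}\le\hat\mu$. This is a linear program, and it is feasible because $\hat\mu\ge1$.

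Since $\sum_t\theta_t<6$, the procedure never uses more than $57n\le T$ days. Since $2^i/(1+i)^2\ge4/9$ for integers $i\ge0$, we also have

$$\theta_t\le4,\qquad k_t\ge4/9,\qquad \tau_t=9k_tt\ge4t.\tag{2.5}$$

In particular, at least two windows are completed at every scale.

**THEOREM 2.** *The procedure of Steps A–E, which depends only on $T$, satisfies*

$$\sup_{f\in\mathcal F(\alpha,A)}E_f\,d(\hat f,f)\lesssim r_\alpha(T)$$

*for every $1<\alpha<2$ and $A>1$.*

### 2.4 Two restricted classes

Call a design *predetermined* if the length of each stationary window is fixed before its first day is seen. The length may depend on data from other windows, and ordinary processes may be used in any way. This class contains Vardi's basic design and all iid samples of complete or right-censored lifetimes that respect the budget.

A *first-failure* design uses only stationary processes and never continues a window past a failure.

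**THEOREM 3.** (i) *The minimax risk over $\mathcal F$, among predetermined designs with budget $T$ and all estimators, has order $T^{-(\alpha-1)/\alpha}$.*

(ii) *For $\alpha\ne4/3$, the corresponding risk among first-failure designs has order $T^{-\min\{\alpha-1,\ \alpha/4\}}$.*

For $4/3<\alpha<2$, both rates are slower than $r_\alpha(T)$ by a power of $T$. In this range, pooling the two kinds of data gives a better exponent than either can give alone.

## 3. Proof of Theorem 1

Every step of a design is of one of two kinds.

A *known-age step at $s$* examines a day that comes $s$ days after the latest known failure of its process. Given the past, it finds a failure with probability $u_f(s)=f(s)/S_f(s)$.

An *unknown-age step at $s$* examines day $s$ of a stationary process that has shown no failure so far. Given the past, it finds a failure with probability $v_f(s)=S_f(s)/W_f(s)$.

These formulas hold because the processes are independent and the design uses only days already seen. Let $U(s)$ and $V(s)$ be the numbers of steps of the two kinds at $s$.

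**FACT 1.** *We have $E_fU(s)\le TS_f(s)$. The sequence $V(s)$ is nonincreasing, and $\sum_ttV(t)\le2T$, where $t$ runs over the powers of two.*

Each known-age step at $s+1$ has its own predecessor in the same window, namely a known-age step at $s$ that found no failure. Hence $E_fU(s+1)\le\{1-u_f(s)\}E_fU(s)$. Together with $U(1)\le T$, this gives the first assertion. Predecessors likewise give $V(s+1)\le V(s)$. Therefore $(t/2)V(t)\le\sum_{t/2<s\le t}V(s)$, and $\sum_sV(s)\le T$ gives the last assertion.

Let $P_f$ be the law of the seed and the data. Write $K$ for Kullback–Leibler information, and $\kappa(x,y)$ for its value between Bernoulli laws with means $x$ and $y$. Applying the chain rule step by step gives the next fact.

**FACT 2.** *If $f$ and $f'$ are everywhere positive, then*

$$K(P_f,P_{f'})=\sum_s\big[E_fU(s)\,\kappa(u_f(s),u_{f'}(s))+E_fV(s)\,\kappa(v_f(s),v_{f'}(s))\big].$$

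*The perturbed laws.* Let $\mathcal J$ be a finite set of powers of two, each at least 4. For $t\in\mathcal J$, choose a power of two $D_t$ and a number $\varepsilon_t$ with

$$1\le D_t\le t/4,\qquad 0<\varepsilon_t\le1/D_t.\tag{3.1}$$

In this section $D_t$, and the $k_t$ below, are nonrandom parameters unrelated to Steps A–E.

Divide $I_t$ into $D_t$ cells of length $h=t/D_t\ge4$, and let $s_C$ be the first point of the cell $C$. Given signs $\omega=(\omega_C)$, define

$$S_\omega(s)=s^{-\alpha}+\eta\,\omega_C\,\varepsilon_tt^{-\alpha}\sin\frac{2\pi(s-s_C)}h,\qquad s\in C\subset I_t,\tag{3.2}$$

and let $S_\omega(s)=s^{-\alpha}$ outside the cells. Here $0<\eta\le\min\{10^{-3},(A-1)/4\}$. Put $f_\omega(s)=S_\omega(s)-S_\omega(s+1)$. The subscript 0 refers to the unperturbed law $S_0(s)=s^{-\alpha}$.

The sine vanishes at $s_C$ and at $s_C+h$, and it sums to zero over $C$. Consequently, changing $\omega_C$ changes $f_\omega$, $S_\omega$ and $W_\omega$ only on $C$. In particular, all these laws have the same mean.

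On $I_t$ we have $f_0\ge t^{-\alpha-1}/8$, $S_0\ge t^{-\alpha}/4$ and $W_0\ge t^{1-\alpha}/2$. Thus, on $I_t$,

$$\Big|\frac{f_\omega}{f_0}-1\Big|\le16\pi\eta\varepsilon_tD_t,\qquad\Big|\frac{S_\omega}{S_0}-1\Big|\le4\eta\varepsilon_t,\qquad\Big|\frac{W_\omega}{W_0}-1\Big|\le2\eta\varepsilon_t.\tag{3.3}$$

It follows that $f_\omega$ is an everywhere positive member of $\mathcal F$. For a given design, let $\bar V(t)$ be the average of $E_\omega V(t)$ over all $\omega$.

**LEMMA 3.1.** *Suppose that positive numbers $k_t$ and $B$ satisfy*

$$\text{(a)}\ \ \varepsilon_t^2D_tTt^{-\alpha}\le B,\qquad\text{(b)}\ \ \varepsilon_t^2k_t/D_t\le B,\qquad t\in\mathcal J.$$

*There is a choice of $\eta$, depending only on $A$ and $B$, such that every design and estimator satisfy*

$$\max_\omega E_\omega d(\hat f,f_\omega)\ge\frac\eta4\sum_{t\in\mathcal J:\ \bar V(t)\le k_t}\varepsilon_tt^{1-\alpha}.\tag{3.4}$$

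*For first-failure designs, condition* (a) *can be omitted.*

**PROOF.** Fix a cell $C\subset I_t$, and let $\omega'$ be $\omega$ with the sign at $C$ reversed. On $I_t$ we have $u_0\le2/t\le1/2$ and $v_0\le1/t$. By (3.3), the ratios $u_\omega/u_0$ and $v_\omega/v_0$ lie in $[0.9,1.1]$. They differ from 1 by at most absolute multiples of $\eta\varepsilon_tD_t$ and $\eta\varepsilon_t$, respectively. Since $\kappa(x,y)\le(x-y)^2/\{y(1-y)\}$, there is an absolute constant $c$ such that, on $C$,

$$\kappa(u_\omega,u_{\omega'})\le c\,\eta^2\varepsilon_t^2D_t^2/t,\qquad\kappa(v_\omega,v_{\omega'})\le c\,\eta^2\varepsilon_t^2/t.$$

Both quantities vanish outside $C$. At each of the $t/D_t$ points of $C$, Fact 1 gives $E_\omega U(s)\le2Tt^{-\alpha}$ and $V(s)\le V(t)$. By Fact 2,

$$K(P_\omega,P_{\omega'})\le c\,\eta^2\varepsilon_t^2\big\{2D_tTt^{-\alpha}+E_\omega V(t)/D_t\big\}.\tag{3.5}$$

For a first-failure design $U\equiv0$, so the first term is absent.

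Choose $\eta$ so that $3c\eta^2B\le1/2$. If $\bar V(t)\le k_t$, the average of (3.5) over $\omega$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the average total variation distance $\mathrm{TV}(P_\omega,P_{\omega'})$ is then at most $1/2$.

Let $d_C(\omega)=\sum_{s\in C}|S_{\hat f}(s)-S_\omega(s)|$. The squares of the sines in (3.2) sum to $h/2$ over $C$, so their absolute values sum to at least $h/2$. Hence $d_C(\omega)+d_C(\omega')\ge\eta\varepsilon_tt^{1-\alpha}/D_t$ for every outcome, and

$$E_\omega d_C(\omega)+E_{\omega'}d_C(\omega')\ge\frac{\eta\varepsilon_tt^{1-\alpha}}{D_t}\{1-\mathrm{TV}(P_\omega,P_{\omega'})\}.$$

Averaging over $\omega$ and summing over the cells of the scales with $\bar V(t)\le k_t$ gives (3.4). ∎

**PROOF OF THEOREM 1.** Take $k_t=4T/(t|\mathcal J|)$. By Fact 1, $\sum_{t\in\mathcal J}t\bar V(t)\le2T$. Whatever the design, at least half of the members of $\mathcal J$ therefore satisfy $\bar V(t)\le k_t$.

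Let $L=\log T$, and choose the parameters from the following table. The entries for $D_t$, and single values of $t$, are rounded down to powers of two. A range for $t$ means all powers of two in that range, so that $|\mathcal J|\asymp L$.

| $\alpha$ | $t$ | $D_t$ | $\varepsilon_t$ | order of $\varepsilon_tt^{1-\alpha}$ |
|---|---|---|---|---|
| $(1,4/3)$ | $T$ | $1$ | $1$ | $T^{1-\alpha}$ |
| $4/3$ | $[T^{3/4},T^{7/8}]$ | $\{T/(tL)\}^{1/3}$ | $1/D_t$ | $T^{-1/3}L^{1/3}$ |
| $(4/3,5/3)$ | $T^{2/(3\alpha-1)}$ | $T^{(\alpha-1)/(3\alpha-1)}$ | $1/D_t$ | $T^{-3(\alpha-1)/(3\alpha-1)}$ |
| $5/3$ | $[T^{1/8},T^{1/4}]$ | $t^{1/3}L^{-1/2}$ | $T^{-1/2}t^{2/3}L^{1/4}$ | $T^{-1/2}L^{1/4}$ |
| $(5/3,2)$ | $4$ | $1$ | $T^{-1/2}$ | $T^{-1/2}$ |

Every row satisfies (3.1) for large $T$. Conditions (a) and (b) hold with $B\lesssim1$, for the following reasons.

- In the first row, $Tt^{-\alpha}$ and $k_t$ are bounded.
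- In the second, $Tt^{-\alpha}\le1$ and $k_t\asymp D_t^3$.
- In the third, $Tt^{-\alpha}\asymp D_t$ and $k_t\asymp D_t^3$.
- In the fourth, substitution shows that both left sides have order 1.
- In the fifth, both left sides are at most 1.

By (3.4), the maximum risk is at least a constant times $|\mathcal J|$ times the last column. This product has order $r_\alpha(T)$. ∎

## 4. Proof of Theorem 2

Fix $f\in\mathcal F$. The first two facts describe Steps A and B.

**FACT 3.** *We have $E\hat\mu\le\mu$ and $E|\hat\mu-\mu|\lesssim n^{-1/2}$.*

The count $\xi$ is binomial $(n,1/\mu)$. Summation of the binomial probabilities gives

$$E\frac1{\xi+1}\le\frac\mu{n+1},\qquad E\frac1{(\xi+1)(\xi+2)}\le\frac{\mu^2}{(n+1)(n+2)}.$$

Hence $E\hat\mu\le\mu$ and $E\hat\mu^2\le2\mu^2$. Now apply the Cauchy–Schwarz inequality to $|\hat\mu-\mu|=\mu\hat\mu\,|\hat\mu^{-1}-\mu^{-1}|$.

Let $\nu\le n$ be the number of complete lifetimes in the main window, and let $\tilde P$ be their empirical law. Put $\nu_0=\lfloor n/(4\mu)\rfloor\asymp n$ and $\Omega_0=\{\nu\ge\nu_0\}$. Let $X$ have law $f$.

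**FACT 4.** *We have $P(\Omega_0^c)\lesssim n^{1-\alpha}$. For every bounded function $\varphi$,*

$$E\big(|\tilde P\varphi-E\varphi(X)|;\ \Omega_0\big)\lesssim\min\big[E|\varphi(X)|,\ \{E\varphi^2(X)/n\}^{1/2}\big].\tag{4.1}$$

Let $X_1,X_2,\dots$ be all the lifetimes following the first failure, whether observed or not. Then

$$P(\Omega_0^c)\le P(Y>n/4)+\nu_0P(X>n)+P\Big\{\sum_{i\le\nu_0}\min(X_i,n)>3n/4\Big\}.$$

The first two terms are $O(n^{1-\alpha})$. The last sum has mean at most $n/4$ and variance $O(n^{3-\alpha})$, so Chebyshev's inequality gives the same bound for the third term.

On $\Omega_0$, the error in (4.1) is at most

$$\nu_0^{-1}\max_{l\le n}\Big|\sum_{i\le l}\{\varphi(X_i)-E\varphi(X)\}\Big|.$$

The triangle inequality gives the first bound in (4.1), and Doob's $L^2$ maximal inequality gives the second.

Write $\|\cdot\|$ for the $\ell^1$ norm.

**FACT 5.** *If Step E is applied to any finitely supported estimate $S^*$, then*

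$$E\,d(\hat f,f)\lesssim n^{-1/2}+n^{1-\alpha}+E\big(\|S^*-S\|;\ \Omega_0\big).\tag{4.2}$$

*The same holds with the sure event in place of $\Omega_0$.*

Start with the law of $\min(X,2n)$. If its mean exceeds $\hat\mu$, mix it with a point mass at 1 so that the mean becomes $\hat\mu$. The resulting law $f^\circ$ is feasible in Step E and has $S_{f^\circ}\le S$. Thus

$$d(f^\circ,f)=\mu-\mu_{f^\circ}\le|\hat\mu-\mu|+W(2n+1).$$

Minimality of $\hat f$ gives $d(\hat f,f)\le d(f^\circ,f)+2\|S^*-S\|$, which we use on $\Omega_0$. On $\Omega_0^c$ we use $d(\hat f,f)\le\hat\mu+\mu$ and the independence of $\hat\mu$ and $\Omega_0$. Then (2.1) and Facts 3 and 4 give (4.2).

We next study one scale $t$, conditionally on the pilot, so that $\theta_t$, $k_t$ and $\tau_t$ are constants. Put

$$\sigma_t=t^\alpha S(t)\le A,\qquad\gamma_t=P(Y\in I_t)\le\sigma_tt^{1-\alpha}.$$

Let $Y_1,Y_2,\dots$ be the first-failure days of the processes reserved for this scale. Completing window $i$ costs $\ell_i=\min(Y_i,2t)$ days. By (2.1), $E\ell_i\le c_0t^{2-\alpha}$ for a constant $c_0=c_0(\alpha,A)$. Define

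$$N_0=\frac{\tau_t}{8c_0t^{2-\alpha}}\asymp k_tt^{\alpha-1},\qquad R_t=\sum_{C\subset I_t}|\hat P_t(C)-P(Y\in C)|,$$

where the sum is over the $D_t$ cells.

**LEMMA 4.1.** *Conditionally on the pilot, $P(N_t<N_0)\le2/k_t$. Suppose further that $D_t=D(N_t)$, where the function $D$ and a number $\Delta\gtrsim1$ are fixed given the pilot, and $D(N)\lesssim\Delta(N/N_0)^{1/2}$ for $N\ge N_0$. Then, conditionally on the pilot,*

$$ER_t\lesssim\sigma_t^{1/2}t^{1-\alpha}(\Delta/k_t)^{1/2}.\tag{4.3}$$

**PROOF.** Below, $N$ ranges over the powers of two.

Suppose $N<N_0$. The event $N_t=N$ implies $\ell_1+\dots+\ell_{2N}>\tau_t$. By (2.5), the sum still exceeds $\tau_t/2$ after any one term is deleted. The sum with one specified term deleted has mean at most $\tau_t/4$ and variance at most

$$4Nt\,E\ell_1\le(N/N_0)\,t\tau_t/2.$$

By Chebyshev's inequality, it exceeds $\tau_t/2$ with probability at most $N/(N_0k_t)$. Summing over $N<N_0$ proves the first assertion.

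If the deleted term is the $i$th, the remaining sum is independent of $Y_i$. Hence

$$P(Y_i\in I_t,\ N_t=N)\le\gamma_t\,N/(N_0k_t),\qquad i\le N<N_0.$$

Since $R_t\le\hat P_t(I_t)+\gamma_t$, this gives $E(R_t;\ N_t<N_0)\le4\gamma_t/k_t$. That is within the bound (4.3), because $\sigma_t\le A$ and $k_t,\Delta\gtrsim1$.

For a fixed $N$, the empirical probabilities of $D(N)$ cells, based on $Y_1,\dots,Y_N$, have expected total error at most

$$\sum_C\{P(Y\in C)/N\}^{1/2}\le\{D(N)\gamma_t/N\}^{1/2}.\tag{4.4}$$

On $\{N_t\ge N_0\}$, bound $R_t$ by the sum of these errors over all $N\ge N_0$. Then

$$E(R_t;\ N_t\ge N_0)\lesssim(\Delta\gamma_t/N_0)^{1/2}\sum_{N\ge N_0}(N_0/N)^{1/4}\lesssim(\Delta\gamma_t/N_0)^{1/2}.$$

Substituting the bounds for $\gamma_t$ and $N_0$ completes the proof. ∎

Put $m_t=nt^{-\alpha}$ and

$$e_t(\theta)=\min\big\{(\theta n)^{-1/3}t^{4/3-\alpha},\ \ \theta^{-1/4}n^{-1/2}t^{(5-3\alpha)/4}\big\}.\tag{4.5}$$

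**LEMMA 4.2.** *The procedure satisfies*

$$E\,d(\hat f,f)\lesssim n^{-1/2}+n^{1-\alpha}+\sum_t\sigma_t^{1/2}\,E\,e_t(\theta_t).\tag{4.6}$$

**PROOF.** The average of $S$ over a cell $C$ is $\mu P(Y\in C)/h$. Define

$$R_t'=\sum_{C\subset I_t}\sum_{s\in C}\Big|(\tilde S-S)(s)-\frac1h\sum_{i\in C}(\tilde S-S)(i)\Big|.$$

Then (2.4) gives

$$\|S^*-S\|\le W(2^{J+1})+|\hat\mu-\mu|+\sum_t(\hat\mu R_t+R_t').\tag{4.7}$$

Condition on the pilot, and set $\Delta=\min\{k_t^{1/3},(k_t/m_t)^{1/2}\}$. We have $k_t/m_t=\theta_tt^{\alpha-1}$ and $(1+j)^{-2}\le\theta_t\le4$. With (2.5), this shows that $1\lesssim\Delta\le2t$. Also $tN_0/n\asymp k_t/m_t$. The rule (2.3) therefore satisfies

$$\Delta\lesssim D(N)\lesssim\Delta(N/N_0)^{1/2},\qquad N\ge N_0.$$

Moreover,

$$t^{1-\alpha}(\Delta/k_t)^{1/2}=t^{1-\alpha}\min\{k_t^{-1/3},(m_tk_t)^{-1/4}\}=e_t(\theta_t).$$

Lemma 4.1 and the independence of $\hat\mu$ now give $E(\hat\mu R_t)\lesssim\sigma_t^{1/2}e_t(\theta_t)$.

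To bound $R_t'$, condition also on the data of Step C, which are independent of the main window. For $s\in C$, apply (4.1) to

$$\varphi(x)=I[x\ge s]-\frac1h\sum_{i\in C}I[x\ge i].$$

This function satisfies $|\varphi(x)|\le I[x\in C]$. Since $\sum_CP(X\in C)\le S(t)$, summation over $s$ bounds the conditional expectation of $R_t'$ on $\Omega_0$ by a constant times

$$\min\big[hS(t),\ h\{D_tS(t)/n\}^{1/2}\big]\lesssim\sigma_t^{1/2}t^{1-\alpha}\min\{D_t^{-1},(D_tm_t)^{-1/2}\}.\tag{4.8}$$

If $N_t\ge N_0$, then $D_t\gtrsim\Delta$, and the last minimum is $O\{(\Delta/k_t)^{1/2}\}$. To check this, use its first entry when $\Delta=k_t^{1/3}$ and its second entry otherwise. If $N_t<N_0$, the minimum is at most 1, and this event has probability at most $2/k_t\lesssim(\Delta/k_t)^{1/2}$.

Thus $E(R_t';\Omega_0)\lesssim\sigma_t^{1/2}e_t(\theta_t)$, given the pilot. Average over the pilot and combine (4.7) with Facts 3 and 5. ∎

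**PROOF OF THEOREM 2.** Write $r=r_\alpha(n)\asymp r_\alpha(T)$. The first two terms of (4.6) are $O(r)$ for every $\alpha$, so it remains to bound the sum. In four of the five cases the nonrandom terms of (2.2) suffice.

- If $\alpha<4/3$, use the first entry of (4.5) and $\theta_t\ge(1+J-j)^{-2}$. The sum is at most a constant times $n^{-1/3}\sum_j2^{j(4/3-\alpha)}(1+J-j)^{2/3}\lesssim n^{1-\alpha}$.
- If $\alpha=4/3$, the first entry and $\theta_t\ge1/(J+1)$ give $O(n^{-1/3}J^{4/3})$.
- If $\alpha=5/3$, the second entry and $\theta_t\ge1/(J+1)$ give $O(n^{-1/2}J^{5/4})$.
- If $\alpha>5/3$, use the second entry and $\theta_t\ge(1+j)^{-2}$. The sum is at most a constant times $n^{-1/2}\sum_j2^{j(5-3\alpha)/4}(1+j)^{1/2}\lesssim n^{-1/2}$.

Now suppose $4/3<\alpha<5/3$. Put $t_*=n^{2/(3\alpha-1)}$ and $e_t=e_t(1)$. Direct substitution gives

$$e_t=H_t(m_t)=r\min\big\{(t/t_*)^{4/3-\alpha},\ (t/t_*)^{(5-3\alpha)/4}\big\}.\tag{4.9}$$

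This decreases geometrically on both sides of $t_*$, so

$$\sum_te_t\lesssim r,\qquad\sum_te_t^{2/3}\lesssim r^{2/3}.$$

The function $H_t$ is increasing and concave, with $H_t(0)=0$. Since $E\hat m_t\le nS(t)\le Am_t$, Jensen's inequality gives $EZ\le A\sum_te_t\lesssim r$. Note also that $e_t(\theta)\lesssim\theta^{-1/3}e_t$ for $\theta\le4$.

Scales with $\sigma_t=0$ contribute nothing to (4.6). For the others, let $G_t=\{\hat m_t\ge\nu_0S(t)/2\}$. On $G_t$ we have $\hat m_t\gtrsim\sigma_tm_t$. Concavity and $\sigma_t\le A$ then give $\theta_t\gtrsim\sigma_te_t/Z$. Hence

$$\sum_t\sigma_t^{1/2}E\{e_t(\theta_t);\ G_t\}\lesssim\sum_t\sigma_t^{1/6}e_t^{2/3}\,E(Z^{1/3})\lesssim r.$$

To bound the probability of $G_t^c$, apply the first assertion of Fact 4 to the pilot. Apply Chebyshev's inequality to the number of its process's first $\nu_0$ lifetimes that are at least $t$. This gives

$$P(G_t^c)\lesssim n^{1-\alpha}+\min\{1,(\sigma_tm_t)^{-1}\}.$$

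Since $\theta_t\ge1/(J+1)$ always,

$$\sum_t\sigma_t^{1/2}E\{e_t(\theta_t);\ G_t^c\}\lesssim J^{1/3}\sum_te_t\big[n^{1-\alpha}+\min\{1,m_t^{-1/2}\}\big].$$

The scales with $m_t\ge J$ contribute $O(r)$. The remaining scales have $t>(n/J)^{1/\alpha}$. Because $1/\alpha>2/(3\alpha-1)$, their ratio to $t_*$ exceeds a fixed positive power of $n$. By (4.9), they contribute $O(J^{1/3}n^{-\delta}r)$ for some $\delta>0$, which is again $O(r)$. ∎

## 5. Some practical considerations

### 5.1 A numerical comparison

Table 1 gives the exponent $\beta$ in the minimax risk $T^{-\beta}$ for three tails. At $\alpha=3/2$, accuracy $\delta$ requires on the order of $\delta^{-3}$ days with predetermined windows, $\delta^{-8/3}$ days with first-failure windows, and $\delta^{-7/3}$ days with the procedure of Section 2.3. By Fact 3, $O(\delta^{-2})$ days suffice for the mean alone, for every $\alpha$ in our range.

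TABLE 1. *Minimax exponents for three classes of designs.*

| $\alpha$ | Predetermined | First-failure | All designs of Section 2.1 |
|---|---|---|---|
| 5/4 | 1/5 | 1/4 | 1/4 |
| 3/2 | 1/3 | 3/8 | 3/7 |
| 7/4 | 3/7 | 7/16 | 1/2 |

### 5.2 Records that can be read backward

Forward reading is forced in a prospective study. With existing records one might also extend a window into the past. The following example shows that Theorem 1 then fails for $3/2<\alpha\le5/3$.

Let $X^*$ be the length of the lifetime that ends on day $Y$ in a stationary process. Then $P(X^*=x,\ Y=y)=f(x)/\mu$ for $1\le y\le x$. At scale $t$, read in each direction until a failure is found or $2t$ days have been read. This costs at most $4t$ days, and $O(t^{2-\alpha})$ days on average. For each $s\in I_t$ it reveals

$$\zeta_s=\frac{I[s\le X^*<2t]}{X^*}+\frac{I[X^*\ge2t,\ Y\le t]}t.$$

We have $E\zeta_s=S(s)/\mu$ and $0\le\zeta_s\le1/t$. The averages of the $\zeta_s$ over $N$ windows therefore have expected total error at most $(\gamma_t/N)^{1/2}$ on $I_t$. This is (4.4) with $D=1$.

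Take $n=\lfloor T/120\rfloor$, omit Step B and the last term of (2.2), and double the allowances $\tau_t$. Let $S^*(s)$ be $\hat\mu$ times the average of $\zeta_s$ over the first $N_t$ windows. The proof of Lemma 4.1 applies with $\Delta=1$. In it, $I[Y_i\in I_t]$ is replaced by the $i$th window's value of $\sum_{s\in I_t}\zeta_s$, which is nonnegative and has the same mean $\gamma_t$. Facts 3 and 5 then bound the risk by a constant times

$$n^{-1/2}+n^{1-\alpha}+\sum_t(\theta_tn)^{-1/2}t^{3/2-\alpha}.$$

This is $O(T^{-1/2})$ whenever $\alpha>3/2$.

*Final remark.* The lower bounds apply to every estimator, and so to the RT estimator. The data of Steps A–C have a likelihood of Vardi's form, so the RT estimator can be computed from them. We have not proved that it attains $r_\alpha(T)$; the upper bound is for the estimator of Steps D and E. Our results also do not cover windows that open at a finite positive time on an ordinary process, or several separated windows on one process.

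## APPENDIX: PROOF OF THEOREM 3

(i) Number the stationary windows in order of opening, and let $b_i$ be their lengths. In a predetermined design, the event that window $i$ is opened with $b_i\ge t$ is independent of its first-failure day. At most $T/t$ windows have $b_i\ge t$. Therefore, for every $f\in\mathcal F$,

$$E_fV(t)\le(T/t)\,P_f(Y\ge t)\lesssim Tt^{-\alpha}.$$

Apply Lemma 3.1 with a single scale $t\asymp T^{1/\alpha}$, with $D_t=\varepsilon_t=1$, and with $k_t$ a sufficiently large constant. This gives a lower bound of order $t^{1-\alpha}\asymp T^{-(\alpha-1)/\alpha}$.

For the upper bound, observe only the windows of Step A and the main window, and apply Step E to $S^*=\tilde S$. By (4.1), splitting the sum at $n^{1/\alpha}$,

$$E\big(\|\tilde S-S\|;\ \Omega_0\big)\lesssim\sum_s\min\{s^{-\alpha},\ (s^{-\alpha}/n)^{1/2}\}\lesssim n^{-(\alpha-1)/\alpha}.$$

Fact 5 completes the proof of (i).

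(ii) For $\alpha<4/3$, the lower bound is contained in Theorem 1. For $\alpha>4/3$, apply Lemma 3.1 with a single scale $t\asymp T^{1/4}$ and with

$$D_t=t/4,\qquad\varepsilon_t=4/t,\qquad k_t=4T/t.$$

Condition (b) holds with $B\lesssim1$, condition (a) is not needed, and $\bar V(t)\le k_t$ by Fact 1. The resulting bound has order $t^{-\alpha}\asymp T^{-\alpha/4}$.

For the upper bound, omit Step B, put $\tilde S=0$, and use

$$\theta_t=(1+|j-J/4|)^{-2}+(1+J-j)^{-2}.$$

These weights sum to less than 6 and satisfy (2.5). Let $D_t$ be the largest power of two not exceeding $\max[1,\min\{t,k_t^{1/3}\}]$. The result is a first-failure design.

Lemma 4.1, with $\Delta=D_t$, gives $ER_t\lesssim t^{1-\alpha}(D_t/k_t)^{1/2}$. The quantity $R_t'$ is now nonrandom. It is zero if $D_t=t$. Otherwise $D_t\asymp k_t^{1/3}$, and monotonicity of $S$ gives $R_t'\le hS(t)\lesssim t^{1-\alpha}(D_t/k_t)^{1/2}$. By (4.7) and Fact 5, the risk is at most a constant times

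$$n^{-1/2}+n^{1-\alpha}+\sum_t\min\big\{(\theta_tn)^{-1/2}t^{2-\alpha},\ (\theta_tn)^{-1/3}t^{4/3-\alpha}\big\}.$$

If $\alpha<4/3$, the second entries sum to $O(n^{1-\alpha})$, as in Section 4. If $\alpha>4/3$, use the first entry for $j\le J/4$ and the second for $j>J/4$. Each term is then at most a constant times

$$n^{-\alpha/4}\,(1+|j-J/4|)\,2^{-\delta|j-J/4|},\qquad\delta=\min\{2-\alpha,\ \alpha-4/3\}>0.$$

The sum is $O(n^{-\alpha/4})$, which proves (ii). ∎

## REFERENCES

ASSOUAD, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* **296** 1021–1024.

AUER, P., CESA-BIANCHI, N., FREUND, Y. and SCHAPIRE, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* **32** 48–77.

BIRGÉ, L. (1987). On the risk of histograms for estimating decreasing densities. *Ann. Statist.* **15** 1013–1022.

DEL BARRIO, E., GINÉ, E. and MATRÁN, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

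FOURNIER, N. and GUILLIN, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* **162** 707–738.

GILL, R. D. and KEIDING, N. (2010). Product-limit estimators of the gap time distribution of a renewal process under different sampling patterns. arXiv:1003.0182.

LINK, W. A. (1993). Efficiency and optimal allocation in the staggered entry design. *Comm. Statist. Theory Methods*. doi:10.1080/03610929308831033.

McVITTIE, J., WOLFSON, D., STEPHENS, D., ADDONA, V. and BUCKERIDGE, D. (2020). Parametric models for combined failure time data from an incident cohort study and a prevalent cohort study with follow-up. *Int. J. Biostat.* doi:10.1515/ijb-2020-0042.

SINGH, S. and PÓCZOS, B. (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.

SOON, G. and WOODROOFE, M. (1996). Nonparametric estimation and consistency for renewal processes. *J. Statist. Plann. Inference* **53** 171–195.

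VARDI, Y. (1982). Nonparametric estimation in renewal processes. *Ann. Statist.* **10** 772–785.

VARDI, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76** 751–761.

VARDI, Y. and ZHANG, C.-H. (1992). Large sample study of empirical distributions in a random-multiplicative censoring model. *Ann. Statist.* **20** 1022–1039.
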